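\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\tstar}{\tau^{\star}}

\begin{document}

\title{An Asymptotically Exact Utilization Test for Generic LTI Event-triggered Control Systems with Early Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Periodic control loops are admitted to a shared channel by adding up their utilizations. For event-triggered loops, hard guarantees have relied on the minimum inter-sample time or on games whose size is exponential in the number of loops. We show that, asymptotically, one number per loop is enough. Let $\tstar$ be the largest long-run average inter-sample time that an LTI loop can sustain from every initial state when it may be sampled at any time before its triggering rule fires. Let $\Delta$ be the duration of a transmission. If $\sum_i\Delta/\tstar_i>1$, no scheduler meets all deadlines. If the sum is at most $1-\epsilon$, the loops come from a fixed finite catalog, their starts may be staggered, and $\Delta$ is small enough, then there is a scheduler that never misses a deadline. Its work per loop does not grow with the number of loops. This second statement needs a rank condition, which holds for every controllable and observable single-input loop and for almost every multi-input loop. A counterexample shows that the condition cannot be dropped. The proof uses the sampling instants as a control input that steers the direction of the state. We also prove that mean-payoff games on conic traffic abstractions converge to $\tstar$ from below.
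\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} several feedback loops share a channel, the network must be dimensioned before it is known which states the loops will visit. A periodic loop is summarized by its period, and admission is governed by a sum of utilizations, as in the test of Liu and Layland \cite{LL}. Event-triggered control (ETC) replaces the period by a deadline that depends on the last sampled state \cite{Tab}. It often transmits far less, but the saving makes room for more loops only if it can be guaranteed.

Kolarijani and Mazo \cite{KM} pointed out that ETC lacks a counterpart of the period, so that each loop had to be budgeted at its minimum inter-sample time. They described the traffic of a linear time-invariant (LTI) loop by a timed automaton whose locations are cones, building on the partition of \cite{Fit}. They proposed scheduler synthesis, and a link with the arrival curves of real-time calculus \cite{Thi}, as the next steps. Schedulers were later obtained by allowing early sampling and solving a safety game on the product of the automata \cite{AM,GM20,ETC}. The size of this game is exponential in the number of loops \cite{ETC}, and it gives no formula for the number of loops that a channel can carry.

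A second line of work studies one loop at a time. It has described the limit patterns of the traffic \cite{PSH,RT}, which can be chaotic \cite{GMchaos}, the feasible transitions between inter-sample times \cite{CWH}, and the smallest average inter-sample time \cite{GMavg}. The closest work to ours is that of Gleizer, Madnani and Mazo \cite{GMM}. They treat the triggering times as deadlines and solve a mean-payoff game on an abstraction to enlarge the average inter-sample time by early sampling.

It is not obvious that such averages have any bearing on hard deadlines. A loop with a large average can go through long bursts of short intervals, and all loops may burst together. In stochastic scheduling, a resource constraint can often be relaxed to an average one when there are many subsystems \cite{WW,MH}, but those results concern expected costs and rely on independent randomness. Here the initial states are adversarial and no deadline may ever be missed.

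In this paper we show that the optimal average is nevertheless the missing counterpart of the period. Denote by $\tstar$ the continuous-time version of the quantity maximized in \cite{GMM}, and by $\Delta$ the duration of a transmission. We prove the following.
\begin{enumerate}
\item The condition $\sum_i\Delta/\tstar_i\le1$ is necessary for schedulability. For loops from a finite catalog that satisfy a rank condition, $\sum_i\Delta/\tstar_i\le1-\epsilon$ is sufficient once $\Delta$ is small enough (Theorem~\ref{th:cap}). The scheduler may sample arbitrarily early and may stagger the starts of the loops over a bounded window.
\item Under the same rank condition, the joint traffic of $N$ copies of a loop can be shaped to an affine arrival curve whose rate per loop is arbitrarily close to $1/\tstar$ for large $N$ (Theorem~\ref{th:shape} and Remark~\ref{rem:arr}).
\item For every loop, the values of the mean-payoff games on conic abstractions with exact bounds converge to $\tstar$ from below under refinement (Theorem~\ref{th:game}).
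\end{enumerate}
The rank condition holds for all controllable and observable single-input loops and for almost all multi-input loops. No assumption is made on the size of the threshold, on the continuity of the inter-sample time, or on the absence of chaos. The gain over the test based on the minimum inter-sample time can be arbitrarily large.

These results rest on a controllability property. By choosing the sampling instants alone, the scheduler can bring the direction of any state to one fixed direction at any prescribed, sufficiently late time (Theorem~\ref{th:steer}). It can therefore decide when each loop bursts. The tools come from geometric control. Our rank condition is of the kind used by Jurdjevic and Quinn \cite{JQ}, its single-input case is related to Brockett's study of rank-one feedback \cite{Bro}, and Lemma~\ref{lem:common} is a version of the known uniqueness of the invariant control set on projective space \cite{AKO}. We prove all three facts in the form needed here.

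Section~\ref{sec:pre} sets up the problem and Section~\ref{sec:con} constructs the scheduler. Section~\ref{sec:main} contains the main results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} discusses the limits of the results. The proofs of four lemmas are in the Appendix.

\section{Preliminaries and Problem Setup}
\label{sec:pre}

\subsection{Mathematical Preliminaries}
The Euclidean norm is $|\cdot|$. We write $\PP$ for the set of lines through the origin of $\R^n$, called \emph{directions}, with the angle as distance. It is a compact connected smooth manifold of dimension $n-1$. A nonzero vector and its direction are denoted by the same letter, and a matrix acts on all directions outside its kernel. Subsets of $\PP$ correspond to cones that are symmetric about the origin.

A \emph{word} is a finite nonempty sequence $w=(\sigma_1,\dots,\sigma_k)$ of positive reals, its \emph{letters}. Its \emph{duration} is $\sigma_1+\dots+\sigma_k$, and its \emph{inner instants} are the sums $\sigma_1+\dots+\sigma_j$ for $1\le j<k$. A \emph{block} is a run of consecutive letters.

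\subsection{LTI Event-Triggered Control System}
A \emph{loop} is a system
\begin{equation}
\dot\xi(t)=A\xi(t)+BK\xi(t_k),\quad t\in[t_k,t_{k+1}),
\label{eq:loop}
\end{equation}
with $\xi(t)\in\R^n$ and $F:=A+BK$ Hurwitz, together with a threshold $\alpha>0$ and a finite cap $\bar\sigma>0$ on the inter-sample time. The loop \emph{meets its deadlines} if, for all $k$, $t_{k+1}-t_k\le\bar\sigma$ and
\begin{equation}
|\xi(t_k)-\xi(t)|^2<\alpha|\xi(t)|^2,\quad t\in[t_k,t_{k+1}).
\label{eq:rule}
\end{equation}
The rule of \cite{Tab} samples at the first violation of \eqref{eq:rule}. Its Lyapunov estimate uses only this inequality, so it remains valid under earlier sampling. Initial states are taken to be nonzero.

As in \cite{KM}, $\xi(t_k+\sigma)=\Lambda(\sigma)\xi(t_k)$, and we put
\begin{align*}
\Lambda(\sigma)&=I+\int_0^\sigma e^{Ar}dr\,F,\\
\Phi(\sigma)&=(I-\Lambda(\sigma))^T(I-\Lambda(\sigma))-\alpha\Lambda(\sigma)^T\Lambda(\sigma),\\
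\tau(x)&=\min\big(\{\bar\sigma\}\cup\{\sigma>0\mid x^T\Phi(\sigma)x\ge0\}\big).
\end{align*}
Meeting the deadlines means $t_{k+1}-t_k\le\tau(\xi(t_k))$.

The function $\tau$ depends only on the direction of $x$. The inequality $\sigma<\tau(x)$ holds exactly when $\sigma<\bar\sigma$ and $\max_{r\in[0,\sigma]}x^T\Phi(r)x<0$, which is an open condition. Thus $\tau$ is lower semicontinuous on $\PP$, and it has a minimum $\tmin$. This minimum is positive because $\Phi(0)=-\alpha I$. If $\sigma\le\tau(x)$, then $|\Lambda(\sigma)x|\ge|x|/(1+\sqrt\alpha)$. In particular, $\Lambda(\sigma)$ is invertible for $\sigma\le\tmin$.

For a word $w$, put $\Lambda(w)=\Lambda(\sigma_k)\cdots\Lambda(\sigma_1)$, $x_0=x$ and $x_j=\Lambda(\sigma_j)x_{j-1}$. We call $w$ \emph{admissible from $x$} if $\sigma_j\le\tau(x_{j-1})$ for all $j$, and \emph{strictly admissible} if all these inequalities are strict. A word is \emph{short} if its letters are less than $\tmin$. A short word is strictly admissible from every direction and acts on $\PP$ as a diffeomorphism.

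\begin{lemma}
\label{lem:strict}
For a fixed number of letters, strict admissibility is an open condition on $(x,w)$. Every word admissible from $x$ is a limit of words strictly admissible from $x$.
\end{lemma}
\begin{proof}
The first claim follows from the openness of $\sigma<\tau(x)$. For the second, put $x_0^{(i)}=x$ for $i\ge2$ and define recursively
\[
\sigma_j^{(i)}=(1-1/i)\min\{\sigma_j,\tau(x_{j-1}^{(i)})\},\quad x_j^{(i)}=\Lambda(\sigma_j^{(i)})x_{j-1}^{(i)}.
\]
By lower semicontinuity and induction on $j$, we have $\sigma_j^{(i)}\to\sigma_j$ and $x_j^{(i)}\to x_j$ as $i\to\infty$.
\end{proof}

Let $D_k(x)$ be the supremum of the durations of the words with $k$ letters that are admissible from $x$.

\begin{definition}[Sustainable Period]
The sustainable period of a loop is
\begin{equation}
\tstar=\inf_{x\in\PP}V(x),\quad\text{where}\quad V(x)=\limsup_{k\to\infty}\frac{D_k(x)}{k}.
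\end{equation}
\end{definition}
Clearly $\tmin\le\tstar\le\bar\sigma$. Also $V(x)\ge V(y)$ whenever an admissible word takes $x$ to $y$.

We shall also allow perturbations of the form
\begin{equation}
\begin{aligned}
&\dot\xi(t)=A\xi(t)+BK\xi(t_k)+d(t),\\
&|d(t)|\le\mu\big(|\xi(t)|+|\xi(t_k)|\big),
\end{aligned}
\label{eq:pert}
\end{equation}
with $d$ measurable. These include small parameter errors and, near the origin, higher-order terms. Deadlines are then still defined by \eqref{eq:rule} and the cap.

\subsection{Problem Statement}
Consider $N$ loops, possibly of different dimensions. As in \cite{AM,GM20}, every sample occupies a common channel for a time $\Delta>0$, and the delay between sampling and actuation is neglected. Loop $i$ is sampled at instants $t_{i,0}<t_{i,1}<\cdots$. It starts at $t_{i,0}$ in an arbitrary state.

\begin{definition}[Schedulability]
A scheduler fixes the start instants $t_{i,0}\ge0$ in advance and chooses the later instants using the samples already transmitted. The loops are \emph{schedulable} if some scheduler keeps any two transmissions at least $\Delta$ apart and makes every loop meet its deadlines, for all initial states.
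\end{definition}

Some freedom in the start instants is needed to gain anything. Copies of a loop that are sampled together in a worst direction all have their next deadline $\tmin$ later.

\begin{problem}
Find one number per loop that decides schedulability as $\Delta\to0$, and a matching scheduler that does not explore the product of the state spaces.
\end{problem}

\section{Construction of the Scheduler}
\label{sec:con}
The scheduler runs each loop in frames of fixed duration. The first part of a frame steers the state to a fixed direction. The second and much longer part plays a nearly optimal word from that direction. In this section we construct these parts for one type of loop and then assign their samples to slots.

\subsection{Steering the Direction of the State}
\begin{assumption}
\label{as:rank}
Let $G=BKF$. For every $x\ne0$, the vector $x$ and the vectors $e^{-Ft}Ge^{Ft}x$, $0<t<1$, span $\R^n$.
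\end{assumption}

Put $G_0=G$ and $G_{j+1}=G_jF-FG_j$. By analyticity and the Cayley--Hamilton theorem, the assumption says that $[x\ \ G_0x\ \cdots\ G_{n^2-1}x]$ has rank $n$ for all $x\neq0$. It does not involve $\alpha$.

\begin{lemma}
\label{lem:generic}
Assumption~\ref{as:rank} holds for every single-input loop with $(A,B)$ controllable and $(K,A)$ observable. For any numbers of states and inputs, it holds for Lebesgue-almost every $(A,B,K)$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

A short word $w$ has \emph{full rank at $x$} if the derivative of the direction $\Lambda(w)x$ with respect to the inner instants of $w$ is surjective onto the tangent space of $\PP$. The duration is held fixed in this derivative. Assumption~\ref{as:rank} enters the proofs only through the next lemma.

\begin{lemma}
\label{lem:full}
Under Assumption~\ref{as:rank}, for every $x\in\PP$ there is a short word of duration $1$ that has full rank at $x$. In particular, the directions reached from $x$ by short words contain a nonempty open set.
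\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{lemma}
\label{lem:common}
Under Assumption~\ref{as:rank}, there is $v\in\PP$ that lies in the closure of $\{\Lambda(w)x\mid w\text{ short}\}$ for every $x\in\PP$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}[Steering by Sampling]
\label{th:steer}
Under Assumption~\ref{as:rank}, there are $z\in\PP$ and $T_0>0$ with the following property. For every $x\in\PP$ and every $T\ge T_0$, some short word of duration exactly $T$ takes $x$ to $z$. The word can be chosen to contain two disjoint blocks, each of full rank at the direction at which it begins.
\end{theorem}
\begin{proof}
Take $v$ from Lemma~\ref{lem:common} and a short word $u$ of duration $1$ with full rank at $v$. Put $z=\Lambda(u)v$. The map that sends a word $w$ to the pair formed by its duration and $\Lambda(w)v$ is a submersion at $u$. By the implicit function theorem, there are an open neighborhood $O$ of $v$ and $\eta\in(0,1)$ such that, for all $y\in O$ and $|s-1|<\eta$, a short word of duration $s$ near $u$ takes $y$ to $z$. We may assume that this word has full rank at $y$, since full rank is an open condition.

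By Lemma~\ref{lem:common}, every direction is taken into $O$ by a short word. By compactness, finitely many words serve all directions. Hence there is $T_1$ such that every $x$ is taken to $z$ by a short word of duration at most $T_1$ that contains a block of full rank.

Now start from $z$, move into $O$, and vary $s$. This gives short words from $z$ to $z$, each with a block of full rank, whose durations fill an open interval $(a_1,a_2)$. Concatenating $j$ of them gives all durations in $(ja_1,ja_2)$, and these intervals cover a half-line $[T_2,\infty)$ with $T_2>0$. Put $T_0=T_1+T_2$. A word from $x$ to $z$, followed by a word from $z$ to $z$ of the remaining duration, has the required properties.
\end{proof}

\subsection{Frames}
From now on fix $z$ and $T=T_0$. The steering word depends on the state, so many loops might request the same instants. The next lemma provides a family of alternatives in which every inner instant moves.

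\begin{lemma}
\label{lem:menu}
Under Assumption~\ref{as:rank}, there are $c\in\mathbb N$, $\kappa>0$, and finitely many compact sets $U_a$ covering $\PP$ with the following property. For each $a$ there is a family of short words $w_a(x,\theta)$, continuous in $(x,\theta)\in U_a\times[0,1]$, such that:
\begin{enumerate}
\item $w_a(x,\theta)$ has duration $T$ and takes $x$ to $z$;
\item it has $c_a\le c$ inner instants $s_j(x,\theta)$, which are continuously differentiable in $\theta$ and satisfy $|\partial s_j/\partial\theta|\ge\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{corollary}
\label{cor:cycle}
Under Assumption~\ref{as:rank},
\[
\tstar=V(z)=\sup_{k\ge1}\frac{D_k(z)+T}{k+c+1},
\]
and $V(y)=\tstar$ for every $y$ reached from $z$ by an admissible word.
\end{corollary}
\begin{proof}
Every direction can be taken to $z$, so $V(z)=\tstar$ and $\tstar\le V(y)\le V(z)$. An admissible word from $z$ with $k$ letters can be closed into a cycle by a word of duration $T$ with at most $c+1$ letters. Repeating the cycle shows that the supremum is at most $V(z)$. Letting $k\to\infty$ gives the reverse inequality.
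\end{proof}

Fix a rate $\rho>1/\tstar$ and a number $\vartheta\in(1/\rho,\tstar)$. By Lemma~\ref{lem:strict}, for arbitrarily large $k$ there is a word $w^\circ$ with $k$ letters, strictly admissible from $z$, of duration $D>k\vartheta$. Since $c$, $T$ and $\kappa$ do not depend on $k$, we can fix $w^\circ$ so that
\begin{equation}
\frac{k+1+4c^2T/\kappa}{P}\le\rho,\qquad P:=T+D.
\label{eq:rate}
\end{equation}

A \emph{frame word} is $w_a(x,\theta)$ followed by $w^\circ$. It has duration $P$ and is strictly admissible from $x$. Measured from the start of the frame, its sampling instants in $[0,P)$ are of two kinds.
\begin{itemize}
\item The $k+1$ \emph{fixed instants} are $0$, $T$, and the inner instants of $w^\circ$ shifted by $T$. They do not depend on $(a,x,\theta)$.
\item The \emph{steering instants} are the $s_j(x,\theta)\in(0,T)$. There are at most $c$ of them.
\end{itemize}
The instant $P$ is the start of the next frame.

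\begin{lemma}
\label{lem:robust}
There are $\delta_0>0$ and $\mu\in(0,\alpha)$ with the following property. All letters of all frame words exceed $2\delta_0$. Consider the frame word for $(a,x,\theta)$, change each letter by at most $2\delta_0$, and apply it to \eqref{eq:pert} from a direction within $\delta_0$ of $x$. Then all deadlines of the frame are met, even with $\alpha-\mu$ in place of $\alpha$.
\end{lemma}
\begin{proof}
For a word $w$ and a unit vector $x$, let
\[
g(x,w)=\max_j\ \max_{r\in[0,\sigma_j]}x_{j-1}^T\Phi(r)x_{j-1}.
\]
This function is continuous for each number of letters. It is negative on the pairs formed by $x\in U_a$ and a corresponding frame word. These pairs form a compact set, on which the letters also stay in a compact subset of $(0,\bar\sigma)$. So, for small $\delta_0$, the changed letters lie in $(0,\bar\sigma)$ and $g\le-m<0$ on all changed pairs.

The durations and numbers of letters are bounded. By Gronwall's inequality, the solutions of \eqref{eq:pert} from unit initial states are therefore uniformly bounded over the frame, and they differ from the unperturbed ones by $O(\mu)$. Hence
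\[
|\xi(t_k)-\xi(t)|^2-(\alpha-\mu)|\xi(t)|^2\le-m+O(\mu),
\]
which is negative for small $\mu$. Other initial states follow by scaling.
\end{proof}

\subsection{Slot Assignment}
A \emph{slot} is an instant, known in advance, at which one transmission may take place. Fix $\delta\in(0,\delta_0]$ and divide time into \emph{bins} $[j\delta,(j+1)\delta)$, $j\ge0$. Partition $\PP$ into finitely many regions of diameter at most $\delta_0$. For each region fix a point $x$ in it and an index $a$ with $x\in U_a$. The \emph{menu} of the region consists of the words $w_a(x,\theta_l)$, where
\[
\theta_l=l\delta/\kappa,\qquad l=0,\dots,\lfloor\kappa/\delta\rfloor.
\]
For $N$ copies of the loop, numbered $0,\dots,N-1$, put
\begin{equation}
M=\Big\lceil\frac{c^2\delta}{\kappa}\Big(\frac{4TN}{P}+1\Big)\Big\rceil.
\label{eq:M}
\end{equation}
The scheduler works as follows.
\begin{enumerate}
\item The frames of copy $i$ have the nominal starts $iP/N+jP$, $j\ge0$. Every fixed instant of every frame receives in advance a slot in the bin that contains it.
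\item Each bin keeps $M$ further slots in reserve. A bin is \emph{full} when all of them have been booked.
\item When the first sample of a frame with nominal start $f$ arrives, the scheduler finds the region of that sample. It picks a word from the menu such that none of the instants $f+s_j(x,\theta_l)$ lies in a full bin. It then books one reserve slot in each of their bins.
\end{enumerate}

\begin{theorem}[Traffic Shaping]
\label{th:shape}
Let a loop satisfy Assumption~\ref{as:rank} and let $\rho>1/\tstar$. There are $P,\delta_0,\mu,b>0$ such that the following holds for all $N\in\mathbb N$ and $\delta\in(0,\delta_0]$. If every bin contains at least $\rho N\delta+b$ slots, the scheduler above serves $N$ copies of the loop without using a slot twice. All copies start before $P+\delta$ and meet their deadlines, for all initial states and all perturbations \eqref{eq:pert}.
\end{theorem}
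\begin{proof}
\emph{There are enough slots.} The nominal starts of all frames form an arithmetic progression with step $P/N$. So a bin contains at most $(k+1)(N\delta/P+1)$ fixed instants. By \eqref{eq:rate} and \eqref{eq:M}, adding the reserve gives at most $\rho N\delta+b$ slots, where $b=k+2+c^2\delta_0/\kappa$.

\emph{Step 3 always succeeds.} Consider a frame with nominal start $f$. Only the bins that meet $(f,f+T)$ matter. Their bookings come from frames with nominal starts in $(f-T-\delta,f+T+\delta)$. Since $\delta\le T$, there are at most $4TN/P+1$ such frames, and each makes at most $c$ bookings. Thus at most $c(4TN/P+1)/M$ of these bins are full.

By Lemma~\ref{lem:menu}, each $s_j(x,\cdot)$ is monotone and changes by at least $\delta$ between consecutive values $\theta_l$. For a given $j$, different menu entries therefore use different bins, so one full bin excludes at most $c$ entries. The number of excluded entries is at most
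\[
\frac{c^2(4TN/P+1)}{M}\le\frac{\kappa}{\delta},
\]
whereas the menu has more than $\kappa/\delta$ entries. This argument holds whatever the states of the loops are.

\emph{The schedule is causal and safe.} Consecutive nominal instants of one copy are more than $2\delta$ apart. They lie in different bins, and the bins booked in Step 3 begin after the bin of $f$ has ended. Every sample is taken within $\delta$ of its nominal instant, so every letter changes by less than $2\delta$. At the start of each frame, the direction of the state is within $\delta_0$ of the point $x$ of its region. Lemma~\ref{lem:robust} now applies to every frame.
\end{proof}

The scheduler reads only the region of one sample per frame. It then inspects at most $c(\kappa/\delta+1)$ counters, a number independent of $N$. Because a frame may begin in any state, a large disturbance can cause missed deadlines only in the loop that it hits, and only until that loop's next frame.

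\section{Main Results}
\label{sec:main}

\subsection{Utilization Test}
\begin{theorem}
\label{th:cap}
For loops with sustainable periods $\tstar_1,\dots,\tstar_N$, let
\[
\mathcal U=\sum_{i=1}^N\frac{\Delta}{\tstar_i}.
\]
\begin{enumerate}
\item If $\mathcal U>1$, the loops are not schedulable. There are initial states from which no choice of transmission instants meets all deadlines. If all loops satisfy Assumption~\ref{as:rank}, these initial states contain a nonempty open set.
\item For every finite catalog of loops satisfying Assumption~\ref{as:rank} and every $\epsilon\in(0,1)$, there are $\Delta_0,P_0,\mu>0$ such that the following holds for all $\Delta\le\Delta_0$. Every collection of loops from the catalog, with any multiplicities, that satisfies $\mathcal U\le1-\epsilon$ is schedulable. All loops start before $P_0$, and the deadlines are also met under all perturbations \eqref{eq:pert}.
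\end{enumerate}
In particular, if a loop satisfies Assumption~\ref{as:rank} and $N(\Delta)$ is the largest schedulable number of its copies, then
\[
\lim_{\Delta\to0}\Delta N(\Delta)=\tstar.
\]
\end{theorem}
\begin{proof}
1) Choose initial directions $x_i$ with $\sum_i\Delta/V_i(x_i)>1$. Under Assumption~\ref{as:rank}, Corollary~\ref{cor:cycle} and Lemma~\ref{lem:full} give a nonempty open set of such choices. Suppose that all deadlines are met, and let $\eta>0$. For all large $k$,
\[
t_{i,k}-t_{i,0}\le D_{i,k}(x_i)\le k\big(V_i(x_i)+\eta\big).
\]
So loop $i$ transmits at least $t/(V_i(x_i)+\eta)-O(1)$ times in $[0,t]$. The channel carries at most $t/\Delta+1$ transmissions in that interval. Letting $t\to\infty$ and then $\eta\to0$ gives $\sum_i\Delta/V_i(x_i)\le1$, a contradiction.

2) Index the catalog by $p$, and let $N_p$ be the multiplicities. Apply Theorem~\ref{th:shape} to each type with $\rho_p=(1+\epsilon)/\tstar_p$. Let $\delta$ and $\mu$ be the smallest of the resulting $\delta_{0,p}$ and $\mu_p$. Put $P_0=\delta+\max_pP_p$ and
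\[
\Delta_0=\frac{\epsilon^2\delta}{1+\sum_p(b_p+1)}.
\]
Take as slots the nonnegative multiples of $\Delta$. Every bin contains at least $\delta/\Delta-1$ of them. For $\Delta\le\Delta_0$,
\begin{align*}
\sum_p\lceil\rho_pN_p\delta+b_p\rceil
&\le(1-\epsilon^2)\frac{\delta}{\Delta}+\sum_p(b_p+1)\\
&\le\frac{\delta}{\Delta}-1.
\end{align*}
The slots of each bin can thus be divided among the types so that Theorem~\ref{th:shape} applies to each of them.
\end{proof}

\begin{remark}[Arrival curves]
\label{rem:arr}
In Theorem~\ref{th:shape}, take $\delta=\delta_0$ and periodic slots of frequency $\nu=\rho N+(b+1)/\delta_0$. The $N$ copies then transmit at most $1+\nu t$ times in any window of length $t$. This is an affine arrival curve with unit burst. By the counting argument above, no rate below $N/\tstar$ can hold for all initial states.
\end{remark}

\begin{remark}[Infinite catalogs]
Let $\mathcal L$ be a compact set of parameters $(A,B,K,\alpha)$ satisfying Assumption~\ref{as:rank}, with a common cap. Let $\vartheta$ be a positive continuous function on $\mathcal L$ with $\vartheta<\tstar$. Then $\sum_i\Delta/\vartheta_i\le1$ suffices for loops in $\mathcal L$ when $\Delta$ is small. To see this, choose $\rho_p\in(1/\tstar_p,1/\vartheta_p)$ for each $p\in\mathcal L$. By Lemma~\ref{lem:robust}, the frames of $p$ serve all loops in a neighborhood of $p$. Shrink it so that $\rho_p\vartheta$ is bounded away from one on it. Finitely many neighborhoods cover $\mathcal L$, and each is treated as one type in the proof above.
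\end{remark}

\begin{remark}[Why $\Delta$ must be small]
A scalar loop has a constant deadline, equal to $\tstar$. Take three scalar loops with deadlines $2\Delta$, $3\Delta$ and $a\Delta$, where $a\ge7$ is an integer. Then $\mathcal U<1$. Rounding a feasible schedule down to multiples of $\Delta$ would solve the pinwheel instance $(2,3,a)$, which is infeasible \cite{Hol}. Exact pinwheel scheduling is PSPACE-complete \cite{Fot}.
\end{remark}

\subsection{The Sustainable Period from Conic Abstractions}
Let $\mathcal P=\{\mathcal R_1,\dots,\mathcal R_q\}$ be a partition of $\PP$, for example the conic partition of \cite{KM}. Put $\underline\tau_s=\inf_{\mathcal R_s}\tau$ and fix a time step $h\in(0,\tmin]$. Following \cite{GMM}, consider this finite mean-payoff game.
\begin{itemize}
\item The opponent chooses the initial region.
\item In region $\mathcal R_s$, the player chooses and earns a positive multiple $\sigma\le\underline\tau_s$ of $h$.
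\item The opponent then chooses any region that meets $\Lambda(\sigma)\mathcal R_s$.
\end{itemize}
Let $\tstar_{\mathcal P,h}$ be the supremum of the limit inferior average payoffs that the player can guarantee.

\begin{theorem}
\label{th:game}
For every loop, with or without Assumption~\ref{as:rank}, $\tstar_{\mathcal P,h}\le\tstar$. Moreover, $\tstar_{\mathcal P,h}\to\tstar$ as $h$ and the largest diameter of the regions tend to zero.
\end{theorem}
\begin{proof}
A strategy of the player, applied to the actual loop, produces admissible words from every $x$. Hence $V(x)\ge\tstar_{\mathcal P,h}$ for all $x$.

For the limit, fix $\vartheta<\tstar$ and $x\in\PP$. By Lemma~\ref{lem:strict}, some word $(\sigma_1,\dots,\sigma_k)$ of duration greater than $k\vartheta$ is strictly admissible from $x$. Let $x_0,\dots,x_k$ be its orbit, and let $\mathcal B_j(r)$ be the open ball of radius $r$ about $x_j$. Put $r_k=1$. Working backwards, choose positive $r_{k-1},\dots,r_0$ and $\eta$ such that, for $y\in\mathcal B_{j-1}(r_{j-1})$ and $\sigma\in[\sigma_j-\eta,\sigma_j]$,
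\[
0<\sigma<\tau(y)\quad\text{and}\quad\Lambda(\sigma)y\in\mathcal B_j(r_j/2).
\]
Decrease $\eta$ so that also $\sum_j(\sigma_j-\eta)>k\vartheta$.

Suppose that $h\le\eta$ and that all regions have diameter less than $\min_jr_j/2$. A region that meets $\mathcal B_{j-1}(r_{j-1}/2)$ then lies in $\mathcal B_{j-1}(r_{j-1})$. In that region the player may choose $\sigma_j$ rounded down to a multiple of $h$, and every successor meets $\mathcal B_j(r_j/2)$. So, from any region that meets $\mathcal B_0(r_0/2)$, the player earns more than $k\vartheta$ in $k$ moves.

As $x$ varies, finitely many of the balls $\mathcal B_0(r_0/2)$ cover $\PP$. For sufficiently fine $\mathcal P$ and small $h$, the player can therefore play forever in rounds of bounded length, each with average payoff above $\vartheta$. Thus $\tstar_{\mathcal P,h}\ge\vartheta$.
\end{proof}

Theorem~\ref{th:game} does not require $\tau$ to be continuous. Under the hypotheses of Theorem~\ref{th:cap}, it shows that one game per type of loop certifies asymptotically every load that any scheduler with the same deadlines could carry.

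\section{Examples}
\label{sec:ex}
As a baseline, consider a schedule that does not depend on the state. Its first interval is at most $\tmin$, so the corresponding $\Lambda$ is invertible and the next sample can again have any direction. By induction, all its intervals are at most $\tmin$, and it carries at most $\tmin/\Delta$ copies of a loop. Under Assumption~\ref{as:rank}, the asymptotic gain of ETC over such schedules is therefore at least $\tstar/\tmin$.

We use the following expansion, whose planar case is familiar from \cite{PSH}:
\begin{equation}
\frac{\tau(x)}{\sqrt\alpha}\to\frac{|x|}{|Fx|}\quad\text{in }C^1(\PP)\text{ as }\alpha\to0.
\label{eq:small}
\end{equation}
Indeed, for unit $x$, the function $\alpha^{-1}x^T\Phi(\sqrt\alpha\,u)x$ is analytic in $(\sqrt\alpha,u,x)$ and equals $u^2|Fx|^2-1$ at $\alpha=0$. The only nonnegative zero of this limit is simple. The implicit function theorem and compactness give \eqref{eq:small}.

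\subsection{The Benchmark Loop}
The example of \cite{Tab,KM} is
\[
A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}1&-4\end{bmatrix}.
\]
It is controllable and observable, so Theorem~\ref{th:cap} applies for every $\alpha$.

The eigenvalues of $F$ are not real, so the flow $e^{Ft}$ passes through all directions. This flow is approximated by the short words $(t/j,\dots,t/j)$. By Lemma~\ref{lem:full}, all directions in some open arc are reached from $z$ with a fixed number of letters. The images of this arc under short words cover $\PP$, and finitely many of them suffice. Together with Lemma~\ref{lem:menu}, this gives $c'$ such that any direction is taken to any other by a short word with at most $c'$ letters. Consequently,
\[
(k-c')\tstar\le D_k(x)\le(k+c')\tstar\quad\text{for all }x\text{ and }k>c'.
\]
The upper bound follows by closing a word into a cycle through $x$, since $V(x)=\tstar$ by Corollary~\ref{cor:cycle}. The lower bound follows from $D_k(x)\ge\sup_yD_{k-c'}(y)$ and from $\sup_yD_l(y)\ge l\tstar$, which holds by subadditivity. Here the guaranteed capacity is at least as good as the \emph{best} long-run average that the unscheduled loop shows from any initial state.

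\subsection{An Arbitrarily Large Gain}
For $\lambda>1$, consider the controllable and observable loop
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}-\lambda&-1-\lambda\end{bmatrix}.
\]
The matrix $F$ has eigenvalues $-1$ and $-\lambda$, with eigendirections $v_1$ and $v_\lambda$. By \eqref{eq:small}, $\tmin\le\tau(v_\lambda)=\sqrt\alpha\,(1/\lambda+o(1))$.

Let $\mathcal A$ be a small closed arc with $v_1$ in its interior. The flow of $F$ points inward at its endpoints, so $\Lambda(\sigma)\mathcal A\subseteq\mathcal A$ for all small $\sigma$. Every direction can be moved off $v_\lambda$ by Lemma~\ref{lem:full}, and then into $\mathcal A$ by a short word that approximates the flow. For small $\alpha$, the unscheduled loop then stays in $\mathcal A$, whence $\tstar\ge\inf_{\mathcal A}\tau$. Using \eqref{eq:small} and shrinking $\mathcal A$, we obtain
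\[
\liminf_{\alpha\to0}\ \tstar/\tmin\ge\lambda.
\]

\subsection{The Rank Condition Cannot Be Dropped}
Let
\[
J=\begin{bmatrix}0&-2\\1/2&0\end{bmatrix},\quad A=2J,\quad B=I,\quad K=-J-I.
\]
Then $J^2=-I$, and $F=J-I$ is Hurwitz. This two-input loop is controllable and observable, but $G=2I$ violates Assumption~\ref{as:rank}. Substitution in $\dot\Lambda=A\Lambda+BK$, $\Lambda(0)=I$, shows that
\[
\Lambda(\sigma)=(\cos\sigma-\sin\sigma)e^{J\sigma}.
\]
So the direction of the state follows the flow $e^{Jt}$ whatever the sampling instants are.

Fix $x\ne0$ and put $\varphi(t)=\tau(e^{Jt}x)$. This function has period $\pi$ and minimum $\tmin$. By \eqref{eq:small}, $t+\varphi(t)$ is increasing for small $\alpha$. Given any scheduler for $N$ copies, start copy $i$ in the state $e^{Jt_{i,0}}x$. Choose $t_*$ after all the starts with $\varphi(t_*)=\tmin$. If a copy was last sampled at $t'\le t_*$, its deadline is $t'+\varphi(t')\le t_*+\tmin$. Thus all copies transmit in $(t_*,t_*+\tmin]$, and schedulability requires
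\[
(N-1)\Delta<\tmin.
\]

On the other hand, $|y|/|Fy|$ is not constant on $\PP$. By \eqref{eq:small}, for small $\alpha$ there is $\eta>0$ such that $\varphi\ge\tmin+\eta$ on an interval longer than $\max\varphi$ in every period. From any initial state, the unscheduled loop samples in each such interval, and it samples at most $\pi/\tmin+1$ times per period. Hence $\tstar>\tmin$, and part 2 of Theorem~\ref{th:cap} fails for this loop. Its long average is of no use because the scheduler cannot separate the bursts of different copies.

\section{Conclusion}
\label{sec:concl}
For LTI loops that satisfy the rank condition, the sustainable period plays the part that the period plays in periodic control. With early sampling and staggered starts, hard deadlines cost asymptotically no more bandwidth than the best long-run average. The number can be approached from below on the conic abstraction of a single loop, and the scheduler needs no product construction.

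The results have limits. The threshold $\Delta_0$ comes from compactness arguments; we prove no rate for it, and it may be very small. Theorem~\ref{th:game} gives convergent lower bounds on $\tstar$, and we do not know whether convergent upper bounds can be computed in every dimension. The scheduler uses unrestricted early sampling, so it does not respect a budget on earliness such as that of \cite{GM20}. Finally, the perturbations covered are small relative to the state. Persistent additive disturbances can overpower the steering near the origin and call for a different analysis.

\appendix

\textbf{Proof of Lemma~\ref{lem:generic}.}
Suppose that the assumption fails for a single-input loop. Then there are nonzero vectors $p$ and $x$ such that
\[
(p^Te^{-Ft}B)\,(Ke^{Ft}Fx)=0,\quad0<t<1.
\]
Both factors are scalar analytic functions, so one of them vanishes identically. The pair $(F,B)$ is controllable because $F$ arises from $A$ by state feedback. The pair $(K,F)$ is observable because $F$ arises from $A$ by output injection. Since $Fx\ne0$, neither factor can vanish identically, a contradiction.

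For the second claim, use $(F,B,K)$ as parameters; this change of variables preserves Lebesgue measure. For almost every $F$, the eigenvalues $\lambda_i$ are nonzero and the differences $\lambda_j-\lambda_i$, $i\ne j$, are pairwise distinct and nonzero. Indeed, this is the nonvanishing of a symmetric polynomial in the eigenvalues, and it holds for $\lambda_i=2^i$.

Fix such an $F$, with dual left and right eigenvectors $l_i$ and $r_j$. In the eigenbasis, the $(i,j)$ entry of $G$ is $\lambda_j(l_i^TB)(Kr_j)$. This is a nonzero polynomial in $(B,K)$, so all entries are nonzero for almost every $(B,K)$. The $(i,j)$ entry of $e^{-Ft}Ge^{Ft}$ is that of $G$ multiplied by $e^{(\lambda_j-\lambda_i)t}$. Distinct exponentials are linearly independent, so the complex span of these matrices contains every off-diagonal matrix unit.

If the $j$th coordinate of $x$ is nonzero, these matrix units map $x$ to nonzero multiples of all $r_i$ with $i\ne j$. Together with $x$, they span $\mathbb C^n$. Hence the real vectors in Assumption~\ref{as:rank} span $\R^n$. $\Box$

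\medskip
\textbf{Proof of Lemma~\ref{lem:full}.}
Choose $0<r_1<\dots<r_{n-1}<1$ so that $x$ and the vectors $e^{-Fr_i}Ge^{Fr_i}x$ form a basis. For a large integer $m$, put $h=1/(3m)$, and let $w$ consist of $m$ copies of the pair $(h,2h)$. This word is short and has duration $1$.

We have $\Lambda(\sigma)=I+\sigma F+O(\sigma^2)$ and $\dot\Lambda(\sigma)=F+\sigma AF+O(\sigma^2)$. Moving the middle instant of one pair therefore gives
\begin{align*}
\frac{d}{d\theta}\Big|_{\theta=0}&\Lambda(2h-\theta)\Lambda(h+\theta)\\
&=\Lambda(2h)\dot\Lambda(h)-\dot\Lambda(2h)\Lambda(h)\\
&=h(F^2-AF)+O(h^2)=hG+O(h^2).
\end{align*}
Put $Q=\Lambda(2h)\Lambda(h)=e^{3hF}+O(h^2)$. Then $Q^j=e^{Fj/m}+O(h)$, uniformly for $0\le j\le m$. The derivative of the vector $\Lambda(w)x$ with respect to the middle instant of pair $j$ is
\begin{multline*}
Q^{m-j}\big(hG+O(h^2)\big)Q^{j-1}x\\
=h\big(e^Fe^{-Fj/m}Ge^{Fj/m}x+O(h)\big).
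\end{multline*}
Take $j=\lceil r_im\rceil$ for $i=1,\dots,n-1$. As $m\to\infty$, the vector $\Lambda(w)x$ and these $n-1$ derivatives, divided by $h$, converge to the image of the chosen basis under $e^F$. For large $m$ they are linearly independent, so $w$ has full rank at $x$. The last claim follows because a submersion is locally open. $\Box$

\medskip
\textbf{Proof of Lemma~\ref{lem:common}.}
Let $S=\{\Lambda(w)\mid w\text{ short}\}$, a semigroup of invertible matrices. Let $\Gamma$ be the closure of the set of real multiples of elements of $S$. It is closed under products. Let $\Omega(x)$ be the closure of $Sx$ in $\PP$. By continuity,
\begin{equation}
y\in\Omega(x),\ \ Q\in\Gamma,\ \ Qy\ne0\ \Longrightarrow\ Qy\in\Omega(x).
\label{eq:inv}
\end{equation}

Choose a nonzero $\Pi\in\Gamma$ of least rank. Let $W$ be its range and $\PP(W)$ the set of directions in $W$. Let $\mathcal H$ be the closure, among linear maps of $W$ to itself, of
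\[
\{\beta\,\Pi Q|_W\mid\beta\in\R,\ Q\in S\}.
\]
It is closed under products, because $Q\Pi Q'\in\Gamma$ for $Q,Q'\in S$. For $H\in\mathcal H$, the matrix $H\Pi$ belongs to $\Gamma$ and has the same rank as $H$. By minimality, $H$ is zero or invertible.

By Lemma~\ref{lem:full}, for each nonzero $y\in W$ the multiples of the vectors in $Sy$ contain a nonempty open subset of $\R^n$. Applying $\Pi$ shows that $\mathcal Hy$ contains a nonempty open subset of $W$. In particular, $\mathcal H\ne\{0\}$.

Modulo scalars, the nonzero elements of $\mathcal H$ form a subsemigroup $\mathcal K$ of the projective linear group of $W$. It is compact, being the image of the elements of $\mathcal H$ of norm one. It is therefore a group: by compactness, the positive powers of any element accumulate at the identity, and hence at its inverse. Each orbit of $\mathcal K$ in $\PP(W)$ contains a nonempty open set and is thus open. Since $\PP(W)$ is connected, there is only one orbit.

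Now let $x\in\PP$. By Lemma~\ref{lem:full}, $Sx$ is not contained in the kernel of $\Pi$. So $\Omega(x)$ meets $\PP(W)$, by \eqref{eq:inv}. The intersection is invariant under $\mathcal K$, by \eqref{eq:inv} and the closedness of $\Omega(x)$. Hence $\PP(W)\subseteq\Omega(x)$, and any $v\in\PP(W)$ will do. $\Box$

\medskip
\textbf{Proof of Lemma~\ref{lem:menu}.}
Fix $x^0\in\PP$. Take the word of duration $T$ from Theorem~\ref{th:steer}, and let $s^0$ be the vector of its inner instants. For $(s,x)$ near $(s^0,x^0)$, let $E(s,x)$ be the direction reached from $x$ by the word of duration $T$ with inner instants $s$, written in a chart centered at $z$. Let $L$ be the derivative of $E$ with respect to $s$ at $(s^0,x^0)$.

For each $j$, one of the two blocks of full rank does not have the $j$th instant among its own inner instants. The letters after that block act as a diffeomorphism. So $L$ remains surjective when the $j$th coordinate is held fixed, and $\ker L$ contains a vector with nonzero $j$th coordinate. A real vector space is not a finite union of proper subspaces. Hence $\ker L$ contains a vector $u$ all of whose coordinates are nonzero.

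Let $Y$ be a complement of $\ker L$. The implicit function theorem gives a smooth function $y(x,r)\in Y$, with $y(x^0,0)=0$, such that
\[
E\big(s^0+ru+y(x,r),\,x\big)=0
\]
near $(x^0,0)$. Differentiating in $r$ gives $L\,\partial_ry(x^0,0)=0$, and so $\partial_ry(x^0,0)=0$. There are therefore a compact neighborhood $U$ of $x^0$ and $r_0>0$ such that, on $U\times[0,r_0]$, the corresponding words are short and every coordinate of $u+\partial_ry$ is bounded away from zero. Put $r=r_0\theta$. Finitely many such neighborhoods cover $\PP$. Let $c$ be the largest number of inner instants among them, and $\kappa$ the smallest of the lower bounds on $|\partial s_j/\partial\theta|$. $\Box$

\end{document}
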